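# Does a Content Provider Ever Throttle Her Own Content in a Non-Neutral Internet Market?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Lotfi, Sarkar and Kesidis, a Content Provider (CP) who buys a premium quality from a non-neutral Internet Service Provider (ISP) may withdraw her content from the neutral ISP in order to steer End-Users (EUs). With two ISPs and uniformly distributed EUs, she never merely degrades, or *throttles*, the content. We ask when she does. We keep the timing, linear payoffs and full market coverage of the model, and allow any number of neutral ISPs and any additive tastes without ties. With two ISPs, throttling is useless at all fees and quality caps if and only if tastes are regular in the sense of Myerson. With three or more, it is useless at all fees and caps, whichever ISP is non-neutral, if and only if demand is multinomial logit. We then study pure Sub-game Perfect Nash Equilibria (SPNE), with non-negative side payments and a CP who breaks ties toward higher quality. A CP who throttles in an SPNE always has a second optimal plan. With two ISPs, this plan is withdrawal, the non-neutral ISP prices at or below cost, and the throttled ISP has a share of at least $\kappa_u/(\kappa_u+\kappa_{ad})$, where $\kappa_u$ and $\kappa_{ad}$ are the sensitivities of EUs and the CP to quality. For all sensitivities and caps, some distribution of EUs attains both bounds. With three ISPs, both bounds can fail.

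## I. Introduction

Lotfi, Sarkar and Kesidis [1], [2] study a market in which the CP chooses the quality of her content separately on each ISP. An EU who receives the premium quality brings her more advertising revenue. She may therefore withdraw from the neutral ISP to push EUs toward the non-neutral one.

A milder option is to stay on the neutral ISP at a reduced quality, e.g. a lower bit rate. Appendix E of [2] proves that this option is never used, because the revenue of the CP is convex in the quality difference when EUs are uniformly distributed. Section VI of [2] suggests informally that a non-uniform distribution acts like a change in the transport costs. We determine in which markets the CP has a use for throttling, and whether throttling survives once the ISPs choose their fees.

### Analytical Results

All results concern the model and tie-breaking assumptions of Section II.

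First, we fix the access fees. With two ISPs, a gain from throttling arises for some fees and caps exactly when tastes are not regular (Theorem 1). With three or more ISPs, it arises for some fees, caps and choice of the non-neutral ISP exactly when demand is not logit (Theorem 2). In particular, even uniform or Gaussian tastes can lead to throttling once there is a third ISP.

Second, we let the ISPs choose their fees. As long as a neutral ISP remains throttled, a small increase in her fee costs her no EUs, because the CP compensates them with quality. Consequently, in a pure SPNE the CP throttles only when she is indifferent between two plans (Theorem 3).

Third, for two ISPs, we derive restrictions that hold for every distribution of tastes. If the neutral ISP is throttled in a pure SPNE, then the non-neutral ISP earns no margin on access, the neutral ISP has a share of at least $\kappa_u/(\kappa_u+\kappa_{ad})$, and the loss of quality is bounded (Theorem 4). We find exactly which shares are possible when the non-neutral ISP prices at cost (Theorem 5). A second neutral ISP, even one without subscribers, can remove all three restrictions (Theorem 6).

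### Related Works

Competition between neutral and non-neutral ISPs is also studied in [3], and degradation of a product by a seller who sets her own prices in [4]. Our CP sets no prices.

The closest work mathematically is that of Berbeglia, Flores and Gallego [5], where a seller with fixed unit revenues can make products less attractive instead of removing them. They show that this is useless under logit demand and can be useful under mixtures of logits. The sufficiency part of Theorem 2 is an analogue of their first result, and uses a linearization that is standard for logit assortment problems such as [6]. We are not aware of an earlier converse.

We use two other classical ideas. Theorem 1 applies the link between regularity and quasi-concave revenue [7]–[9] to an agent who minimizes a revenue curve. The last step of Theorem 2 passes from Luce's choice axiom to the logit formula [10], [11]. What is new in that proof is the derivation of the axiom from the incentives of the CP.

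### Organization of the Paper

Section II gives the model and Section III the main results. Section IV makes a comparison with the neutral regime. Section V gives the example with three ISPs, and Section VI discusses the results and their limits. The proofs are in the Appendices.

## II. Model and Formulation

ISP $0$ is non-neutral, and ISPs $1,\dots,k$ are neutral. The quality caps satisfy $0<\tilde q_f<\tilde q_p$. The game has four stages:

1. The ISPs simultaneously choose access fees $p_0,\dots,p_k$.
2. ISP $0$ chooses a side payment $\tilde p\ge0$ per unit of quality.
3. The CP chooses $q_0\in[0,\tilde q_p]$ and $q_1,\dots,q_k\in[0,\tilde q_f]$. We set $z=1$ if $q_0>\tilde q_f$, and $z=0$ otherwise.
4. Each EU joins the ISP $j$ that maximizes $\kappa_uq_j-p_j+\theta_j$, where $\theta$ is her vector of tastes.

Let $n_j$ be the share of ISP $j$, and $c$ the cost per EU. The payoffs are

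$$\pi_0=(p_0-c)n_0+z\tilde pq_0,\qquad \pi_i=(p_i-c)n_i\quad(i\ge1),$$

$$\pi_{CP}=\kappa_{ad}\sum_{j=0}^k q_jn_j-z\tilde pq_0 .$$

We assume only that each difference $\theta_i-\theta_j$, $i\ne j$, has no atoms. The Hotelling model of [1], [2] has $k=1$, $\theta_1=-t_Nx$ and $\theta_0=-t_{NoN}(1-x)$, with $x$ uniform on $[0,1]$. Those papers also allow $\tilde p<0$, but report no SPNE that uses it.

We use the following versions of the tie-breaking assumptions of [1].

**Assumption 1.** Among her optimal choices, the CP takes the lexicographically largest $(q_0,\dots,q_k)$.

**Assumption 2.** ISP $0$ induces $z=1$ only if she strictly prefers it to $z=0$.

Throughout, SPNE means a pure-strategy SPNE satisfying these assumptions.

We measure quality in units of EU utility, so that $\kappa_uq_j$ is henceforth written $q_j$, and rescale $\tilde p$ accordingly. Let

$$f=\kappa_u\tilde q_f,\qquad P=\kappa_u\tilde q_p,\qquad \delta=P-f,\qquad \lambda=\kappa_{ad}/\kappa_u>0 .$$

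The shares are $n_j=D_j(u)$, where $u_j=q_j-p_j$. Each $D_j$ is continuous and depends only on the differences of the $u_j$.

A *plan* is a vector $q\in[0,f]^k$ of qualities on the neutral ISPs, used together with $q_0=P$. It yields the advertising revenue $\lambda(P-L)$, where

$$L(q;p)=\sum_{i=1}^k(P-q_i)\,n_i$$

is the *loss* of the plan. A plan is *optimal* if it minimizes the loss. Let $\ell(p)$ be the minimum, and $q(p)$ the lexicographically largest optimal plan. The plan $(f,\dots,f)$ shows that $\ell(p)\le\delta$. Since $L$ is continuous, $\ell$ is continuous, and limits of optimal plans are optimal at the limiting fees.

**Definition 1.** A neutral ISP $i$ is *throttled* if $0<q_i<f$ and $n_i>0$. Throttling is *strictly optimal* if no plan in $\{0,f\}^k$ is optimal.

## III. The Sub-Game Perfect Nash Equilibrium

We proceed backward. Lemma 1 reduces Stages 2 and 3 to the choice of a plan. Theorems 1 and 2 concern this choice, and Theorems 3–5 concern Stage 1.

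### Stages 2 and 3: The side payment and the qualities

**Lemma 1.** *Given the fees $p$, let $n_0(p)$ be the share of ISP $0$ under the plan $q(p)$. The premium is sold ($z=1$) if and only if*

$$V(p):=(p_0-c)\,n_0(p)+\lambda\big(\delta-\ell(p)\big)>(p_0-c)\,D_0(-p).\tag{1}$$

*If it is sold, the CP uses $q_0=P$ and the plan $q(p)$. Otherwise she offers $f$ on every ISP. The payoff of ISP $0$ is the larger side of (1). If $p_0\ge c$, this payoff is $V(p)$, and (1) holds whenever $\ell(p)<\delta$.*

Consider first $k=1$. Let $F$ be the distribution function of $\theta_0-\theta_1$, and let $d=p_0-p_1$. The CP chooses the *gap* $g=P-q_1$ to solve

$$\min_{\delta\le g\le P}\ g\,F(d-g).\tag{2}$$

We call $F$ *regular* if $1/F$ is convex on $\{F>0\}$.

**Theorem 1.** *Let $k=1$.*

1. *If $F$ is regular, the CP never throttles, whatever the caps and fees.*
2. *If $F$ is not regular, throttling is strictly optimal for some caps and fees.*

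**Remark 1.** For a smooth positive density, this is Myerson's regularity condition for the preference $\theta_1-\theta_0$ [7], [9]. It holds whenever $F$ is log-concave, so Theorem 1 contains the uniform case of [2].

Demand is *logit* if $D_j(u)=w_je^{\beta u_j}/\sum_lw_le^{\beta u_l}$ for some positive constants $\beta,w_0,\dots,w_k$.

**Theorem 2.** *Let $k\ge2$.*

1. *If demand is logit, then whichever ISP is non-neutral, and whatever the caps and fees, the CP offers $f$ on all neutral ISPs or $0$ on all of them.*
2. *If demand is not logit, then for some choice of the non-neutral ISP, and some caps and fees, throttling is strictly optimal.*

**Remark 2.** Item 2 covers all bounded tastes, e.g. EUs spread uniformly on a circle with quadratic transport costs. It also covers independent Gaussian tastes. When tastes are exchangeable, the choice of the non-neutral ISP is immaterial.

**Remark 3.** With three ISPs, the CP can withdraw from one neutral ISP and use the other to recover the EUs left without content. This also draws EUs away from the premium. An intermediate quality helps if it draws from the two groups in unequal proportions, and only logit demand always keeps the proportions equal.

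### Stage 1: ISPs determine the access fees

The next lemma shows that throttling reverses the law of demand.

**Lemma 2.** *Suppose that a neutral ISP $i$ raises her fee by $\epsilon>0$. Let $q$ and $q'$ be optimal plans before and after the increase, giving her the shares $n_i$ and $n_i'$. If $q_i\le f-\epsilon$ and $q_i'\ge\epsilon$, then $n_i'\ge n_i$.*

A throttled ISP therefore raises her fee unless this provokes an abrupt response.

**Theorem 3.** *Suppose that ISP $i$ is throttled in an SPNE. At the equilibrium fees, the CP has a second optimal plan, which either has $q_i=0$ or gives ISP $0$ a strictly larger share. If $k=1$ or $p_0\ge c$, she has an optimal plan with $q_i=0$.*

With two ISPs, the non-neutral ISP can provoke the same response by lowering her own fee. This restricts the outcome further.

**Theorem 4.** *Let $k=1$. If ISP $1$ is throttled in an SPNE, then:*

1. $p_0\le c$;
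2. $n_1\ge\dfrac1{1+\lambda}=\dfrac{\kappa_u}{\kappa_u+\kappa_{ad}}$;
3. $f-q_1<\lambda\delta$.

Such equilibria exist, and the first two bounds can hold with equality together.

**Theorem 5.** *Let $k=1$, and fix any $\lambda>0$, $0<f<P$ and $s\in(0,1)$. There is a distribution of tastes with an SPNE in which $p_0=c$ and ISP $1$ is throttled with share $s$ if and only if*

$$\frac1{\lambda+1}\le s<\frac1{\lambda+\delta/P}.\tag{3}$$

*When (3) holds, $F$ can be taken to be a mixture of two uniform distributions.*

**Remark 4.** This $F$ has bounded support. It therefore arises in the Hotelling model of [2] with large enough transport costs and two clusters of EUs.

## IV. Benchmark Case: Two Neutral ISPs

In the benchmark of [2], both ISPs are neutral and charge at least $c$, and the CP offers $f$ on both. Throttling always leaves the neutral ISP worse off than in this benchmark.

**Corollary 1.** *Let $k=1$, and suppose that ISP $1$ is throttled in an SPNE, with quality $q_1$ and share $n_1$. Her payoff in any pure equilibrium of the benchmark is larger by at least $(P-q_1)n_1$.*

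## V. A Numerical Example with Three ISPs

Let $k=2$, $\lambda=1$, $f=20$ and $P=21$. Let $p^*=(c+120,\ c+4,\ c)$, and write

$$e_j=p_j-p_j^*,\qquad v_0=q_0-21-e_0,\qquad v_i=q_i-e_i\quad(i=1,2).$$

There are three groups of EUs, and $\xi$ is uniform on $[0,1]$ within each group. The tastes are specified by the following utilities.

| Group | Mass | ISP 0 | ISP 1 | ISP 2 |
|---|---|---|---|---|
| X | 0.94 | $v_0$ | $v_1-5-\xi$ | $v_2-100-2\xi$ |
| Y | 0.01 | $v_0-2.5-\xi$ | $v_1-0.5+\xi$ | $v_2-20$ |
| Z | 0.05 | $v_0$ | $v_1-100-2\xi$ | $v_2-\xi$ |

**Theorem 6.** *This market has an SPNE with fees $p^*$, qualities $(21,5,0)$ and shares $(0.99,\,0.01,\,0)$. Hence all three conclusions of Theorem 4 can fail with three ISPs.*

The second optimal plan promised by Theorem 3 is $(q_1,q_2)=(0,20)$. It moves EUs from ISP 1 to the idle ISP 2. This threat keeps ISP 1 from raising her fee, and offers ISP 0 no additional EUs.

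## VI. The Outcome of the Game and Discussions

**Fixed and strategic fees.** Optimal plans depend only on differences of fees. The fees in item 2 of Theorems 1 and 2 can therefore be taken above cost, and then the premium is sold and the CP throttles. Strategic pricing makes throttling much harder to sustain. With two ISPs, it never occurs in an SPNE in which the non-neutral ISP has a positive margin on access, however the EUs are distributed.

**Who benefits.** As in [2], the CP always earns $\kappa_{ad}\tilde q_f$, since ISP $0$ collects all additional advertising revenue. With two ISPs, Theorem 3 shows that throttling adds nothing to this revenue at the equilibrium fees, compared with the best all-or-nothing plan.

**Generalizations of the model.** The equilibria of Theorems 5 and 6 use Assumption 1. By Theorem 3, some reliance on tie-breaking is unavoidable. We have not treated mixed strategies or EUs who may stay unconnected. We also do not know whether, for $k\ge2$, throttling can occur in an SPNE in which every ISP prices strictly above cost.

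## Appendix A: Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* With $z=0$, the CP earns at most $\lambda f$, and she attains this by offering $f$ everywhere.

Suppose that a choice with $q_0>f$ is optimal. Its payoff is at least $\lambda f$, and the neutral ISPs contribute at most $\lambda f$, so $\lambda n_0\ge\tilde p$. Now raise $q_0$ to $P$. Net of the side payment, the existing EUs of ISP $0$ add $(P-q_0)(\lambda n_0-\tilde p)\ge0$. Every EU who switches moves to a higher quality. The new choice is therefore also optimal.

By Assumption 1, the CP uses $q_0=P$ and $q(p)$ if $\tilde pP\le\lambda(\delta-\ell(p))$, and offers $f$ everywhere otherwise. ISP $0$ either charges this threshold or does not sell, and Assumption 2 gives (1). The last statement follows from $n_0(p)\ge D_0(-p)$. ∎

*Proof of Theorem 1.* **Item 1.** Suppose that the smallest minimizer $g$ of (2) lies in $(\delta,P)$ and that $F(d-g)>0$. The minimum $\ell$ is then positive, so $F(d-y)>0$ for all $y\in[\delta,P]$. The function $y\mapsto\ell/F(d-y)-y$ is convex and non-positive on $[\delta,P]$, and it vanishes at the interior point $g$. It is therefore identically zero. Hence $\delta$ is also a minimizer, a contradiction.

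**Item 2.** Let $H=1/F$. There are $x_0<x_1<x_2$ in $\{F>0\}$ such that $H(x_1)$ lies strictly above the chord of $H$ over $[x_0,x_2]$. Since $H$ is positive and non-increasing, the chord has negative slope, and it can be written as $(d-x)/b$ with $b>0$ and $d>x_2$.

Take $P=d-x_0$, $\delta=d-x_2$, and fees with difference $d$. The gaps $\delta$ and $P$ both have loss $b$. The gap $d-x_1$ has loss $(d-x_1)/H(x_1)<b$. ∎

## Appendix B: Proof of Theorem 2

Write $R=\sum_jq_jn_j=P-L$.

**Item 1.** Let $R^*$ be the maximum of $R$ over plans, and let $h(y)=(y-R^*)e^{\beta y}$. Every plan satisfies

$$\sum_{j=0}^kw_je^{-\beta p_j}h(q_j)\le0,$$

with equality exactly when it is optimal. Thus a plan is optimal if and only if each neutral quality maximizes $h$ on $[0,f]$. The derivative of $h$ has a single zero, where it changes from negative to positive, so the maximizers lie in $\{0,f\}$. They are the same for all neutral ISPs, and Assumption 1 gives the result.

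**Item 2.** Suppose that throttling is never strictly optimal, whichever ISP is non-neutral. We derive an inequality in Part 1, Luce's axiom in Part 2, and the logit formula in Part 3.

For a set $S$ of ISPs, let $D_j^S(u)$ be the share of $j\in S$ when only the ISPs in $S$ are available. It is the limit of $D_j$ as the utilities outside $S$ tend to $-\infty$. We write $D_j^{-i}$ when only ISP $i$ is absent.

**Part 1.** We claim that for all $u$ and $i\ne j$,

$$D_j(u)\le\big(1-D_i(u)\big)\,D_j^{-i}(u).\tag{4}$$

Let $\sigma=D_j^{-i}(u)$. The claim is clear if $\sigma\in\{0,1\}$. Otherwise, suppose that it fails, and choose $r$ with

$$\sigma<r<\rho:=D_j(u)+\sigma D_i(u)\le1 .$$

Make ISP $j$ non-neutral. For large $K$, take $P=K$, $f=rK$, and

$$p_j=K-u_j,\qquad p_i=\sigma K-u_i,\qquad p_l=-u_l\quad(l\ne i,j).$$

The plan with $q_i=\sigma K$ and all other neutral qualities zero produces the utility vector $u$. It has $R/K=\rho$.

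Now consider the finitely many plans in $\{0,f\}^k$ as $K\to\infty$. Under the zero plan, the utility of ISP $i$ tends to $-\infty$ and the other utilities are as in $u$, so $R/K\to\sigma$. Under any other such plan, the utility of some neutral ISP tends to $+\infty$, because $r>\sigma>0$. The share of ISP $j$ then tends to zero, so $\limsup R/K\le r$.

Thus throttling is strictly optimal for large $K$. This contradiction proves (4).

**Part 2.** Summed over $j\ne i$, both sides of (4) equal $1-D_i(u)$. Hence (4) is always an equality. Taking limits gives

$$D_j^S=(1-D_i^S)\,D_j^{S\setminus\{i\}}\qquad\text{for distinct } i,j\in S.$$

Let $B_{jl}(x)$ be the share of $j$ in the market $\{j,l\}$ when $u_j-u_l=x$. Removing the other members of $S$ one at a time yields

$$\big(D_j^S,\,D_l^S\big)=C\,\big(B_{jl}(x),\,1-B_{jl}(x)\big)\tag{5}$$

for some factor $C\ge0$.

**Part 3.** By continuity, $I_{jl}=\{x:0<B_{jl}(x)<1\}$ is a non-empty open interval, and $I_{lj}=-I_{jl}$. On $I_{jl}$, define $\Lambda_{jl}=\log\big(B_{jl}/(1-B_{jl})\big)$.

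Take distinct $i,j,l$, and let $u_i-u_j=x\in I_{ij}$ and $u_j-u_l=y\in I_{jl}$. By (5), the three shares in the market $\{i,j,l\}$ are all zero or all positive. They sum to one, so they are positive. Using (5) again, $x+y\in I_{il}$ and

$$\Lambda_{ij}(x)+\Lambda_{jl}(y)=\Lambda_{il}(x+y).\tag{6}$$

It follows that $I_{ij}+I_{jl}+I_{lj}\subseteq I_{il}+I_{lj}\subseteq I_{ij}$. Since $I_{jl}+I_{lj}$ contains a neighborhood of zero, $I_{ij}=\mathbb R$ for every pair.

Subtract from each function in (6) its value at zero. Setting $x=0$, and then $y=0$, shows that the three resulting functions coincide. This common function is additive and continuous, hence linear.

Taking $l=0$ gives $\Lambda_{i0}(x)=\beta x+\log w_i$ with one slope $\beta$ for all $i\ge1$. This slope is positive, because $B_{i0}$ increases from $0$ to $1$. By (5) for the full market, $D_i=w_ie^{\beta(u_i-u_0)}D_0$. Demand is therefore logit, with $w_0=1$. ∎

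## Appendix C: Proof of Lemma 2, Theorems 3 and 4, and Corollary 1

*Proof of Lemma 2.* Let $\ell$ and $\ell'$ be the minimum losses before and after the increase. At the new fees, the plan $q$ with $q_i$ raised by $\epsilon$ reproduces the old utilities, so $\ell'\le\ell-\epsilon n_i$. At the old fees, the plan $q'$ with $q_i'$ lowered by $\epsilon$ reproduces the new utilities, so $\ell\le\ell'+\epsilon n_i'$. Adding the two inequalities gives the result. ∎

*Proof of Theorem 3.* Let $p$ be the equilibrium fees. The premium is sold, and $p_i\ge c$ because $n_i>0$. The plan $(f,\dots,f)$ is not chosen, so it is not optimal, and hence $\ell(p)<\delta$.

Let $p^\epsilon$ be $p$ with $p_i$ raised by a small $\epsilon>0$. This deviation is not profitable, so it must strictly reduce the share of ISP $i$. By Lemma 2,

$$\text{if the premium is sold at }p^\epsilon,\text{ then }q_i(p^\epsilon)<\epsilon.\tag{7}$$

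**Case A: The premium is sold along a sequence $\epsilon\downarrow0$.** By (7), a limit point of $q(p^\epsilon)$ along this sequence is an optimal plan at $p$ with $q_i=0$.

If $p_0\ge c$, the premium is sold for all small $\epsilon$, by Lemma 1 and the continuity of $\ell$. The same holds if $k=1$. Indeed, if $g$ is the equilibrium gap, then without the premium ISP $1$ would have the share $F(d-\epsilon)\ge F(d-g)=n_1$.

**Case B: The premium is not sold for any small $\epsilon$.** Then $k\ge2$ and $p_0<c$. Take a limit point of $q(p^\epsilon)$, and let $\bar n_0$ be the share it gives ISP $0$ at $p$. This plan is optimal at $p$. Inequality (1) holds at $p$ and fails at $p^\epsilon$, so $(p_0-c)\bar n_0<(p_0-c)n_0(p)$. Thus $\bar n_0>n_0(p)$. ∎

*Proof of Theorem 4.* Write $m=p_0-c$, $s=n_1$, $g=P-q_1$ and $\ell=gs$. Suppose that ISP $0$ changes her fee by $e$. Let $s(e)$ be the share of ISP $1$ and $\ell(e)$ the loss under the plan that the CP then chooses. Since ISP $0$ may sell the premium, equilibrium requires

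$$(m+e)\big(1-s(e)\big)-\lambda\ell(e)\le m(1-s)-\lambda\ell.\tag{8}$$

The gap $g+e$ preserves the shares, so

$$\ell(e)\le\ell+es\qquad\text{for }\delta-g\le e\le q_1.\tag{9}$$

**Item 1.** A decrease in $p_0$ has the same effect on (2) as an equal increase in $p_1$. By (7) and Case A above, the chosen gap tends to $P$ as $e\uparrow0$. Hence

$$s(e)\to\ell/P=gs/P<s\qquad\text{as }e\uparrow0.\tag{10}$$

In the limit, (8) becomes $m(s-gs/P)\le0$, so $m\le0$.

**Item 2.** First let $m<0$, and take $e=\min\{-m,q_1\}>0$. If $e=-m$, then $m+e=0$. If $e=q_1$, then $m+e\le0$ and $s(e)\ge F(d+q_1-P)=s$. In both cases,

$$(m+e)\big(1-s(e)\big)\ge(m+e)(1-s).$$

Now (8) and (9) give $e(1-s-\lambda s)\le0$, as required.

Next let $m=0$. For small $e>0$, (8) and (9) give $1-\lambda s\le s(e)$. As $e\downarrow0$, every limit point of the chosen gaps is optimal at $e=0$, and so is at least $g$ by Assumption 1. Thus $\limsup_{e\downarrow0}s(e)\le s$, and $1-\lambda s\le s$.

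**Item 3.** We showed that $gs=\ell<\delta$. Item 2 gives $g<(1+\lambda)\delta$, and $f-q_1=g-\delta$. ∎

*Proof of Corollary 1.* Let $p_0^B\ge c$ be the benchmark fee of ISP $0$. By Theorem 4, $p_0^B\ge p_0$. In the benchmark, ISP $1$ can charge $p_1+g$ and obtain the share $F(p_0^B-p_1-g)\ge n_1$. Her benchmark payoff is therefore at least $(p_1-c)n_1+gn_1$. ∎

## Appendix D: Proof of Theorem 5

Part 1 proves necessity. Part 2 constructs a market, Part 3 finds the response of the CP, and Part 4 rules out deviations.

**Part 1.** The lower bound is Theorem 4. With $m=0$ and small $e<0$, (8) and (9) give $\lambda s\le1-s(e)$. By (10), $s(\lambda+g/P)\le1$. Since $g>\delta$, the upper bound in (3) follows.

**Part 2.** Assume (3), and fix $\bar e$ with $0<\bar e<\min\{f,\ \delta,\ \delta(1-s)/s\}$. For $\gamma>1$, let $g=\gamma\delta$ and

$$\Phi(\tau)=\begin{cases}\min\{1,\ s+\gamma s(g-\tau)/\delta\},&\tau\le g,\\[2pt]\min\{s,\ \gamma s(P+\delta-\tau)^+/P\},&\tau>g.\end{cases}$$

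Choose $\gamma$ so close to $1$ that:

- (a) $g+\bar e<P$ and $(g+\bar e)s<\delta$;
- (b) $\gamma s(\lambda+\delta/P)\le1$;
- (c) $(\delta-e)\,\Phi(\delta-e)\le\delta s$ for all $e\in[\bar e,\delta]$.

Condition (c) can be met because its left side is at most $s(\delta-e)\big(1+\gamma(g-\delta+e)/\delta\big)$. As $\gamma\downarrow1$, this tends uniformly to $s(\delta^2-e^2)/\delta$.

Since $\gamma(P+\delta-g)=g+\gamma(P-g)>P$, the function $\Phi$ is continuous at $g$. It falls linearly from $1$ to $s$, stays constant, and then falls linearly to $0$. Define $F(x)=\Phi(-\delta-x)$, and consider the fees $p_0=c$ and $p_1=c+\delta$.

**Part 3.** If $p_0-p_1$ changes by $e$, the gap $y$ gives ISP $1$ the share $\Phi(y-e)$ and has loss $y\Phi(y-e)$. For $e\le-\delta$, the gap $P$ has zero loss, so ISP $1$ has no EUs.

For $e>-\delta$, the function $\Phi(y-e)$ is positive for $y\le P$ and concave on each side of $y=g+e$. The loss is strictly log-concave on each side. Hence every minimizer lies in $\{\delta,\ g+e,\ P\}$. The gap $g+e$ has loss $s(g+e)$. When $g+e\ge\delta$, the gap $\delta$ has loss

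$$\min\{\delta,\ s\delta+\gamma s(g+e-\delta)\}\ge\min\{\delta,\ s(g+e)\}.\tag{11}$$

*Case A: $-\delta<e<0$.* The gap $P$ has loss $\gamma s(\delta+e)<s(g+e)<\delta$. If $g+e\ge\delta$, it beats the gap $\delta$ by (11). If $g+e<\delta$, the gap $\delta$ has loss $\min\{s\delta,\ \gamma s(\delta+e\delta/P)\}$, which is again larger. So the CP withdraws, and ISP $1$ has the share $\gamma s(\delta+e)/P$.

*Case B: $e\ge0$.* If $g+e<P$, the gap $P$ has loss $s\min\{P,\ g+\gamma e\}\ge s(g+e)$. Thus the chosen gap never exceeds $g+e$, and the share of ISP $1$ is at least $s$.

By (11) and log-concavity on $[\delta,g+e]$, the minimum loss is either equal to $\delta$ or at least $s(g+e)$. If it equals $\delta$, the gap $\delta$ is chosen and ISP $1$ has all EUs.

For $0\le e\le\bar e$, condition (a) makes the left side of (11) strictly larger than $s(g+e)$. The CP then chooses the gap $g+e$, and the share is exactly $s$. In particular, at $e=0$ the premium is sold and ISP $1$ is throttled. The payoffs are $\pi_0=\lambda(\delta-gs)>0$ and $\pi_1=\delta s$.

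**Part 4.** *Deviations by ISP 0.* If she raises her fee by $e>0$, then by Lemma 1 and Case B she earns either zero or at most

$$e(1-s)+\lambda\big(\delta-s(g+e)\big)=\pi_0+e(1-s-\lambda s)\le\pi_0 .$$

If she lowers it by $\eta>0$, she earns at most zero without selling the premium. If she sells it, ISP $1$ has a share of at most $gs/P$, and the loss is at least $gs-\gamma s\eta$. By (b), her payoff is at most

$$\pi_0+\eta\,(\lambda\gamma s+gs/P-1)\le\pi_0 .$$

*Deviations by ISP 1.* Since $p_0=c$, the premium is sold unless the minimum loss is $\delta$, in which case ISP $1$ has all EUs either way. The shares of Part 3 therefore apply.

An increase by $\eta$ yields $(\delta+\eta)\gamma s(\delta-\eta)^+/P\le\delta s\,g/P<\pi_1$. A decrease by $e\le\bar e$ leaves her share unchanged. A decrease by $e\in[\bar e,\delta]$ gives a share of at most $\Phi(\delta-e)$, and is not profitable by (c). Larger decreases put her fee below cost. ∎

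## Appendix E: Proof of Theorem 6

Let $y=0.01$. We consider fees for which at most one $e_j$ is non-zero. A neutral ISP cannot gain by pricing below cost, so we may assume $e_1\ge-4$ and $e_2\ge0$. Then group X never joins ISP 2, and group Z never joins ISP 1.

**Part 1: The response of the CP.** Suppose that $e_0\le0$ and $\Delta:=e_1-e_0\in[-4,4]$. The plan $(5+\Delta,0)$ puts group Y on ISP 1 and everyone else on ISP 0. Its loss is $(16-\Delta)y$.

A plan with $q_1=5+\Delta+x$, where $0<x\le19$, gives ISP 1 all of Y and a mass $0.94\min\{1,x\}$ of X. Its loss is at least

$$(16-\Delta-x)y+0.94\min\{1,x\}>(16-\Delta)y .$$

Hence every optimal plan satisfies

$$q_1\le5+\Delta,\qquad n_1\le y.\tag{12}$$

Suppose also that $\Delta\le2$. Then no EU of Y joins ISP 0, and the plans satisfying (12) are of two types.

*Type A: All of Y joins ISP 1.* The loss is at least $(16-\Delta)y$, with equality only if $q_1=5+\Delta$ and $n_2=0$.

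*Type B: A positive mass of Y joins ISP 2.* This requires $v_2-v_1>19.5$. Thus $q_1<e_1+0.5$ and $v_2>17.5$, so all of Z joins ISP 2. Then $n_1+n_2=6y$, and

$$L\ge6y+(20-q_1)\,n_1.\tag{13}$$

If $e_1=0$, then $q_1<0.5$ and $n_1\ge(0.5+q_1)y$, so (13) gives $L\ge16y$.

**Part 2: The outcome, and deviations by ISP 2.** Let $e_0=e_1=0$ and $e_2\ge0$. By Part 1 and Assumption 1, the minimum loss is $16y$, and the chosen plan has $q_1=5$ and $n_2=0$. The premium is sold by Lemma 1, so ISP 2 cannot gain.

At $e_2=0$, the condition $n_2=0$ forces $q_2=0$. This is the stated outcome, with $\pi_1=4y$ and $\pi_0=118.8+0.84=119.64$.

**Part 3: Deviations by ISP 1.** In each case below, the minimum loss is less than $\delta=1$, so the premium is sold.

*Case $e_1<0$.* By (12), her share does not increase.

*Case $0<e_1<0.5$.* The plan $(0,20)$ has loss $(16-20e_1)y$, which beats every plan of Type A. The chosen plan is thus of Type B, with $q_1<1$. By (13), $n_1\le10y/19$, so she earns less than $4y$.

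*Case $0.5\le e_1\le4$.* The plan $(0,20)$ has loss $6y$. By (12), the chosen plan has $q_1\le9$, so $12n_1\le6y$. Her margin is at most $8$, so she earns at most $4y$.

*Case $e_1>4$.* The plan $(0,0)$ sends every EU to ISP 0. The minimum loss is zero, and so is her share.

**Part 4: Deviations by ISP 0.**

*Case $e_0=-\eta$ with $0<\eta\le2$.* By Part 1, her share is at most $0.99$ and the loss is at least $(16-\eta)y$. By Lemma 1, she earns at most $119.64-0.98\eta$.

*Case $e_0<-2$.* She earns at most $118$ from access and at most $1$ from the CP.

*Case $e_0>0$.* A higher $p_0$ cannot reduce the loss of any plan, so she earns at most $0.84$ from the CP. Under every choice of the CP, her share is at most $0.99-0.05e_0$ for $e_0\le1$, at most $0.94$ for $1\le e_0\le6$, and zero for $e_0>6$. Her revenue from access is therefore less than $118.8$.

No ISP has a profitable deviation, and the theorem follows. ∎
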